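# Efficient Inference for Optimal Q-Values in Large MDPs: A Smoothed Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference for the optimal Q-function $Q^*$ of a tabular discounted Markov decision process with a generative model. Existing efficiency theory relies on a Lipschitz or gap condition, which deteriorates as the number $D$ of state-action pairs grows. We remove this condition in the sense of smoothed analysis. Take any MDP and shift its mean rewards once by independent Gaussians of size $\rho$. A high-order jackknife then estimates any given average of the unregularized $Q^*$ with the efficient influence function, from $\rho^{-2}\,\mathrm{poly}((1-\gamma)^{-1},\log (D/\rho))$ samples per pair. This yields a functional central limit theorem and confidence intervals of efficient length. In the same model, averaged Q-learning and the plug-in estimator need order $D$ samples per pair. If $\rho$ is much smaller than the sampling error, no estimator succeeds. The proof rests on an exact identity: with frozen Gumbel reward shifts, the optimal value has the law of the value of a randomly shifted entropy-regularized MDP.

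## 1 INTRODUCTION

A basic statistical question in reinforcement learning is how accurately the optimal Q-function of a Markov decision process (MDP) can be estimated, and how to attach a confidence interval to the estimate. Li et al. (2023) proved a functional central limit theorem (CLT) for Polyak–Ruppert averaged Q-learning and showed that its covariance $\mathrm{Var}_Q$ is the semiparametric efficiency bound. Their theory assumes a Lipschitz condition whose constant is governed by the reciprocal of the smallest action gap. They ask what remains without it, and they show that entropy regularization removes it at the price of changing the target.

In a large MDP the condition is a serious restriction. With $D$ state-action pairs and generic rewards, the smallest gap can be of order $1/D$. After $T$ samples per pair, the best action is then unresolved at about a $T^{-1/2}$ fraction of the states, and these states create a bias of order $1/T$. Yet the efficient standard error for an average of $Q^*$ can be as small as $(DT)^{-1/2}$. The bias dominates until $T$ exceeds $D$.

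In this paper we show that the efficiency bound can nevertheless be attained, for the unregularized $Q^*$, with $T$ only polylogarithmic in $D$. We use the smoothed model of Spielman and Teng (2004): an adversary chooses the MDP, and its mean rewards are then shifted slightly at random. The target is the optimal Q-function of the shifted MDP, which is also the MDP that generates the data. We assume nothing about transitions or gaps, and the estimator does not know the size of the shift. Its error equals the average of the efficient influence function, up to a remainder of smaller order (Theorem 3.1). A functional CLT and pivotal confidence intervals follow (Theorem 3.2).

We complement this with lower bounds (Theorem 4.1). In the smoothed model, averaged Q-learning and the plug-in estimator can be biased by order $\sqrt{D/T}$ standard errors. The value of every learned policy can fall short by the same amount, so the optimal value can be estimated far more accurately than it can be achieved. Without the random shift, no estimator comes close to the efficiency bound.

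The main technical tool is an exact description of the optimal value under independent reward shifts (Theorem 5.1). It implies that the averaged optimal value is analytic in the model, with bounds that do not depend on $D$, so its bias can be removed to high order. It also gives the conditional law of the optimal policy, from which we prove that occupancy measures are stable in a relative $\ell_2$ sense.

**Paper organization.** Section 2 defines the model and the estimator. Section 3 states the main results, Section 4 the lower bounds, and Section 5 the identity. Section 6 discusses limitations. Related work and all proofs are in the appendix.

## 2 PRELIMINARIES

**Discounted MDPs with shifted rewards.** There are $S$ states, $A$ actions and $D=SA$ pairs $j=(s,a)$. The discount factor is $\gamma\in(0,1)$, and $H=(1-\gamma)^{-1}$. A *base MDP* has a transition matrix $P\in\mathbb R^{D\times S}$ and random rewards $R(j)$ with means $r(j)$. For a shift $x\in\mathbb R^D$, the rewards become $R(j)+x(j)$, and
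$$Q^*=r+x+\gamma PV^*,\qquad V^*(s)=\max_aQ^*(s,a).$$
The *gap* of $(s,a)$ is $V^*(s)-Q^*(s,a)$, and $\pi^*$ is an optimal policy. Policies are stationary and deterministic, and $P^\pi$ and $P_\pi$ are the transition matrices they induce on pairs and on states.

In round $t$ we observe $R_t(j)+x(j)$ and $s_t(j)\sim P_j$ for every $j$. The variables $R_t(j)$ and $s_t(j)$ are mutually independent and independent of $x$.

**Bellman noise and efficient variance.** Fix a probability vector $\mu$ on pairs. The target is $\theta=\mu^\top Q^*$, which is a single entry of $Q^*$ when $\mu$ is a point mass. Define the occupancy measures and the Bellman noise by
$$(d^\pi)^\top=\mu^\top(I-\gamma P^\pi)^{-1},\qquad d^*=d^{\pi^*},\qquad Z_t(j)=R_t(j)-r(j)+\gamma\big(V^*(s_t(j))-P_jV^*\big).$$
In the efficiency theory of Li et al. (2023, Section 4), the efficient influence function for $\theta$ is $d^{*\top}Z_t$. Its variance is
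$$\nu^2=\mu^\top\mathrm{Var}_Q\,\mu=\sum_jd^*(j)^2\,\mathrm{Var}(Z_t(j)\mid x).$$

**The jackknifed Q-function.** For a set of rounds, the *plug-in estimate* $\hat Q$ is the optimal Q-function of the empirical MDP built from those rounds. Let
$$\ell=\lceil20\log(2DHT)\rceil,\qquad n_i=\lfloor T/i^2\rfloor\quad(1\le i\le\ell),$$
and suppose $T\ge2\ell^5$. For each $i$, cut the first $i^2n_i$ rounds into $i^2$ folds of size $n_i$, and let $\bar Q^{(i)}$ be the mean of their plug-in estimates. Our estimator is
$$\tilde Q=\sum_{i=1}^\ell c_i\bar Q^{(i)},\qquad c_i=\prod_{k\ne i}\frac{n_i}{n_i-n_k},\qquad\tilde\theta=\mu^\top\tilde Q.\tag{1}$$
It requires solving at most $\ell^3$ empirical MDPs, and the same $\tilde Q$ serves every $\mu$. Throughout, $c$ and $C$ denote positive universal constants.

## 3 EFFICIENCY WITHOUT THE LIPSCHITZ CONDITION

We use three assumptions. The first is the usual boundedness condition. The second replaces the Lipschitz condition. The third is needed only for inference, where it ensures $\nu\ge\sigma\|d^*\|_2$.

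**Assumption 3.1.** The base rewards lie in $[0,1]$.

**Assumption 3.2.** The shift is $x=\rho g$, where $g\sim N(0,I_D)$ is drawn once and $0<\rho\le1$.

**Assumption 3.3.** $\mathrm{Var}\,R(j)\ge\sigma^2>0$ for every $j$.

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, for every base MDP and every $\mu$,*
$$\mathbb E\min\left\{1,\ \frac{\sqrt T}{\|d^*\|_2}\Big|\tilde\theta-\theta-\frac1T\sum_{t=1}^Td^{*\top}Z_t\Big|\right\}\le C\varepsilon_T,\qquad\varepsilon_T:=\frac{H^{11/2}\ell^9}{(\rho^2T)^{1/4}}.$$
*The expectation is over the shift and the data.*

The remainder is measured against $\|d^*\|_2/\sqrt T$. This scale belongs to the realized MDP and can be of order $(DT)^{-1/2}$. Even so, $D$ enters the bound only through $\ell$. By Markov's inequality, outside a set of shifts of probability $C\sqrt{\varepsilon_T}$, the expectation over the data alone is at most $\sqrt{\varepsilon_T}$.

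**Comparison with previous expansions.** Li et al. (2023) control the nonlinear remainder by $L\|Q_t-Q^*\|_\infty^2$, where $L$ is the Lipschitz constant. In the example of Section 4, $L$ is of order $D/\rho$. Even a constant $L$ would leave a remainder of order $1/T$, which is negligible against $(DT)^{-1/2}$ only if $T\gg D$. Orthogonal-score methods meet the same threshold: their usual requirement that the nuisance error $T^{-1/2}$ be $o((DT)^{-1/4})$ again means $T\gg D$.

### 3.1 Statistical Inference

Split $KT$ rounds into $K$ consecutive blocks, and let $\tilde\theta_k$ be the estimate (1) from block $k$. Let $\bar\theta$ be their mean, and set
$$\hat\nu^2=\frac T{K-1}\sum_{k=1}^K(\tilde\theta_k-\bar\theta)^2,\qquad\phi(u)=\frac1\nu\sqrt{\frac TK}\sum_{k=1}^{\lfloor Ku\rfloor}(\tilde\theta_k-\theta).$$
Each block can be discarded once it has been processed.

**Theorem 3.2.** *Consider any sequence of problems satisfying Assumptions 3.1–3.3, in which all parameters may vary and $K\varepsilon_T/\sigma\to0$.*

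1. *If $K\ge2$ is fixed, then $\sqrt{KT}(\bar\theta-\theta)/\nu\Rightarrow N(0,1)$, and $\sqrt{KT}(\bar\theta-\theta)/\hat\nu$ converges to Student's law with $K-1$ degrees of freedom.*
2. *If $K\to\infty$, then $\phi$ converges weakly to standard Brownian motion on $[0,1]$, and $\hat\nu/\nu\to1$ in probability.*

In the second case, $\bar\theta\pm z_{1-\alpha/2}\hat\nu/\sqrt{KT}$ has asymptotic coverage $1-\alpha$ and efficient length.

### 3.2 Proof Sketch

The full proof of Theorem 3.1 is in Appendix C.

**Step 1: Two scales.** Outside a negligible event, the Gaussian shift equals $X+\lambda G$, where $G$ is a Gumbel vector independent of $X$. We take $\lambda$ somewhat above the sampling error and far below $\rho$.

**Step 2: Bias.** Given $X$, averaging over $G$ turns the plug-in estimate into an entropy-regularized one at temperature $\lambda$. Its bias is a polynomial in the inverse sample size, up to an error exponentially small in $\ell$. The weights $c_i$ annihilate this polynomial.

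**Step 3: Variance.** The Efron–Stein and Poincaré inequalities bound the variance of the remainder by the $\ell_2$ distance between the empirical and true occupancy measures.

**Step 4: Stability.** Under the full Gaussian shift, a set of actions is much less likely to be nearly but not exactly optimal than to be exactly optimal. Summing this comparison over pairs of paths makes the distance in Step 3 small relative to $\|d^*\|_2$.

## 4 INFORMATION-THEORETIC LOWER BOUNDS

Let $\mathcal M_S$ be the class of base MDPs with $S$ absorbing states, two actions, $\gamma=1/2$, and Bernoulli rewards with means in $[3/8,5/8]$. Let $\mu$ be uniform. Then $\|d^*\|_2^2=5/D$, so the efficient standard error is of order $(DT)^{-1/2}$.

**Theorem 4.1.** *Let $T\ge2$.*

1. *Let $\rho=1$ and let all base means be $1/2$. The plug-in estimate of $\theta$ has bias at least $1/(20T)$. Synchronous averaged Q-learning with step sizes $t^{-\alpha}$, $\alpha\in(0,1]$, started at $Q^*$, has bias at least $1/(160T)$.*
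2. *Let $\rho=1$. For every rule $\hat\pi$ that learns a policy from $T$ rounds, some base MDP in $\mathcal M_S$ has $\mathbb E[\theta-\mu^\top Q^{\hat\pi}]\ge c/T$.*
3. *Let $S\ge C$ and $0\le\rho\le c/(\sqrt T\log S)$. For every estimator $\hat\theta$, some base MDP in $\mathcal M_S$ has*
$$\mathbb P\Big(|\hat\theta-\theta|\ge\frac c{\sqrt T\log S}\Big)\ge\frac13.$$

Parts 1 and 2 show that the random shift does not rescue the standard methods. Part 3 shows that the shift cannot be dropped, and that the factor $\rho^{-2}$ in our sample requirement is necessary up to logarithms.

## 5 RANDOM REWARDS AS ENTROPY REGULARIZATION

In the logit model of Rust (1987), Gumbel shocks are redrawn at every visit, and averaging them gives the soft Bellman equation. Our shifts are frozen. When the MDP has cycles, the continuation values at a state therefore depend on that state's own shifts. An exact identity holds all the same.

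**Theorem 5.1.** *Let $r\in\mathbb R^D$ and $P$ be arbitrary. Let the entries of $x$ be i.i.d. with distribution function $F$ and a positive continuous density. Define*
$$U_s(V)=\prod_aF\big(V(s)-r(s,a)-\gamma P_{sa}V\big).$$
*Then the variables $U_s(V^*)$, over all states $s$, are independent and uniform on $(0,1)$.*

Let $(\mathcal L_\lambda q)(s)=\lambda\log\sum_ae^{q(s,a)/\lambda}$. Taking $F(y)=\exp(-e^{-y/\lambda})$ and $G'_s=-\log(-\log U_s(V^*))$ gives the following.

**Corollary 5.1.** *If $x=\lambda G$ with i.i.d. standard Gumbel entries, then*
$$V^*=\mathcal L_\lambda(r+\gamma PV^*)+\lambda G',$$
*where $G'\in\mathbb R^S$ also has i.i.d. standard Gumbel entries.*

So the smoothness that Li et al. (2023) obtain by regularizing is already present, in law, in an unregularized MDP with random rewards.

## 6 DISCUSSION

We have shown that, near every MDP, most reward functions admit efficient inference for $Q^*$ with a number of samples per pair that is polylogarithmic in $D$. This holds even though many optimal actions remain unidentified.

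Several questions remain. The powers of $H$ and $\ell$ in $\varepsilon_T$ are large, and we have not tried to optimize them. The estimator stores a block of samples, and we do not know whether a Q-learning recursion with $O(D)$ memory has the same guarantee. Our result concerns one prespecified $\mu$ at a time, so simultaneous bands are open, as is sampling along a single trajectory.

## A RELATED WORK

**Normal approximation and instance-dependent bounds.** The closest work is Li et al. (2023). Rubtsov et al. (2026a) and X. Liu (2026) quantify the Gaussian approximation for averaged Q-learning. Rubtsov et al. (2026b) and A. Liu (2026) treat the regularized target. Khamaru et al. (2021) and Mou et al. (2022) give instance-dependent error bounds for variance-reduced methods.

**Nonregular optimal values.** Luedtke and van der Laan (2016) and Shi et al. (2022) evaluate learned policies, whose regret must be negligible against the standard error. Whitehouse et al. (2025) and Lu et al. (2026) combine softmax smoothing with orthogonal scores and second-order conditions on nuisance errors. These methods allow exact ties and more general sampling, but they do not cover $T\ll D$ at accuracy $(DT)^{-1/2}$. Kong et al. (2020) showed, for Gaussian linear contextual bandits, that estimating the optimal value can be easier than learning a policy.

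**Bias reduction and random instances.** Estimator (1) is a split-sample jackknife in the tradition of Quenouille (1956), Dhaene and Jochmans (2015), Jiao and Han (2020), and Koltchinskii and Li (2023). Our contribution is its analysis for a nonsmooth fixed point. Part 3 of Theorem 4.1 adapts the moment-matching method of Lepski et al. (1999) and Cai and Low (2011). Lemma C.5 is related in spirit to the winner-gap bounds of Beier and Vöcking (2006), although it does not require the smallest gap to be large. Corollary 5.1 extends the classical max-stability of the Gumbel law. We are not aware of an earlier statement of Theorem 5.1.

## B PROOF OF THEOREM 5.1

Write $u_{sa}(V)=V(s)-r(s,a)-\gamma P_{sa}V$ and $w=F'/F$. The value $V$ of a policy $\pi$ is determined by the equations $x(s,\pi(s))=u_{s,\pi(s)}(V)$. This affine change of variables has Jacobian $\det(I-\gamma P_\pi)>0$.

The policy is optimal exactly when $x(s,a)\le u_{sa}(V)$ for all remaining pairs. Equality has probability zero, so $\pi^*$ is almost surely unique. Integrating out the remaining shifts, the joint density of $(\pi^*,V^*)$ is
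$$\det(I-\gamma P_\pi)\prod_sU_s(V)\,w\big(u_{s,\pi(s)}(V)\big).\tag{2}$$
Given $(\pi^*,V^*)$, the remaining shifts are independent, each is conditioned to lie below $u_{sa}$, and the gap of $(s,a)$ is $u_{sa}-x(s,a)$.

Row $s$ of the Jacobian matrix of $U=(U_s)_s$ is $U_s\sum_aw(u_{sa})(e_s^\top-\gamma P_{sa})$. The determinant is linear in each row, so the sum of (2) over $\pi$ is $\det\nabla U(V)$. This is the density of $V^*$.

The map $U$ is injective. Indeed, if $V\ne V'$, we may assume that $V(s)-V'(s)=\|V-V'\|_\infty$ for some $s$. Then $u_{sa}(V)>u_{sa}(V')$ for all $a$, so $U_s(V)>U_s(V')$. By change of variables, $U(V^*)$ has density one on $U(\mathbb R^S)\subseteq(0,1)^S$. Its total mass is one, so it is uniform on the cube. ∎

## C PROOF OF THEOREM 3.1

### C.1 Preliminaries

We may assume that $\varepsilon_T$ is below a small universal constant. Put
$$B=H\ell,\qquad\lambda=\frac{2000H^2\ell^4}{\sqrt T},\qquad\kappa=6B\lambda,\qquad h=\frac\kappa\rho=\frac{12000\,\varepsilon_T^2}{H^8\ell^{13}}.\tag{3}$$
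Thus $\lambda$, $\lambda\ell/\rho$ and $H^4\ell^3h$ are small. Below, $n$ is one of the fold sizes, so $T/(2\ell^2)\le n\le T$ and $B^2/n\le\lambda^2\le h$.

We call a quantity *negligible* if its absolute value is at most $C(DHT)^{-3}$. Since $\|d^\pi\|_2^2\ge1/D$, such quantities and their squares are at most $C\lambda^2\|d^\pi\|_2^2/n$.

We use two standard inequalities.

- *Efron–Stein* (Boucheron et al., 2013, Theorem 3.1). For a function $Y$ of independent inputs, $\mathrm{Var}\,Y\le\sum_i\mathbb E(Y-Y_i')_+^2$, where $Y_i'$ has the $i$th input resampled.
- *Poincaré.* For a standard Gumbel vector $G$ and Lipschitz $f$, $\mathrm{Var}f(G)\le C\,\mathbb E\|\nabla f(G)\|_2^2$. This holds for each log-concave law on the line (Bobkov, 1999), and it tensorizes.

For a shift $x$ and a fold of size $n$, let $\hat P$ be the empirical transition matrix, $\hat d^\pi$ the occupancy of $\pi$ under $\hat P$, and $\bar Z$ the mean Bellman noise. Let $\Pi(x)$ be the set of policies whose actions all have gap at most $\kappa$. Define
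$$\mathcal R_n=\mu^\top(\hat Q-Q^*)-d^{*\top}\bar Z,$$
$$I_n(x)=\mathbb E_{\rm data}\max_{\pi\in\Pi(x)}\|\hat d^\pi-d^*\|_2^2+\max_{\pi\in\Pi(x)}\|d^\pi-d^*\|_2^2+\frac{\|d^*\|_2^2}n.$$

**Lemma C.1 (Weights).** *We have $|c_i|\le9$, and $\sum_ic_ip(1/n_i)=p(0)$ for every polynomial $p$ of degree less than $\ell$.*

**Lemma C.2 (Gumbel component).** *One can couple $g$ with independent vectors $X$ and $G$, where $G$ has i.i.d. standard Gumbel entries, so that $\mathbb P(\rho g\ne X+\lambda G)$ is negligible.*

In the next two lemmas, $X$ is fixed with $\|X\|_\infty\le2\ell$, and the shift is $x=X+\lambda G$.

**Lemma C.3 (Bias).** *There is a polynomial $p_X$ of degree less than $\ell$, with $p_X(0)=0$, such that $\mathbb E[\mathcal R_n\mid X]-p_X(1/n)$ is negligible for every fold size $n$.*

**Lemma C.4 (Variance).** *For every $x_0$ with $\|x_0-X\|_\infty\le\lambda\ell$, we have $\mathrm{Var}(\mathcal R_n\mid X)\le C\lambda^2I_n(x_0)$.*

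**Lemma C.5 (Stability).** *For $x=\rho g$, there is an event $\mathcal E_0\subseteq\{\|g\|_\infty\le\ell\}$, determined by $g$ and with $\mathbb P(\mathcal E_0^c)$ negligible, such that*
$$\mathbb E\big[I_n(x)/\|d^*\|_2^2;\ \mathcal E_0\big]\le CH^4\ell^3h.$$

### C.2 Putting the Pieces Together

Use the coupling of Lemma C.2, independently of the base data. Let
$$\mathcal E=\mathcal E_0\cap\{\rho g=X+\lambda G\}\cap\{\|G\|_\infty\le\ell\}.$$
Its complement has negligible probability, and $\|X\|_\infty\le2\ell$ on $\mathcal E$.

Let $\mathcal R$ be the combination (1) of the fold remainders $\mathcal R_{n_i}$, computed at the shift $X+\lambda G$. On $\mathcal E$,
$$\tilde\theta-\theta=\sum_ic_i\,d^{*\top}\bar Z^{(i)}+\mathcal R,$$
where $\bar Z^{(i)}$ is the mean noise over the first $i^2n_i>T-\ell^2$ rounds.

Given $g$, replacing $\bar Z^{(i)}$ by the mean over all $T$ rounds changes $d^{*\top}\bar Z^{(i)}$ by a centered variable of variance $\nu^2(1/(i^2n_i)-1/T)\le2\ell^2\nu^2/T^2$. On $\mathcal E$ we have $|Z_t(j)|\le9B$, so $\nu\le9B\|d^*\|_2$. These replacements contribute at most $CB\ell^2/\sqrt T\le C\varepsilon_T$ to the bound. Since $\sum_ic_i=1$, they leave exactly the linear term of the theorem.

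Next let $\tau^2=\mathbb E[\mathcal R^2\mid X]$. By Lemmas C.1 and C.3, the polynomial part of the conditional mean of $\mathcal R$ cancels. Lemma C.4 with $x_0=\rho g$, together with Minkowski's inequality, then gives
$$\tau\le C\lambda\sum_iI_{n_i}(\rho g)^{1/2}\qquad\text{on }\mathcal E.$$
Since $\mathbb E[\mathcal R^2/\tau^2]\le1$ (with $0/0=0$), Cauchy–Schwarz and Lemma C.5 yield
$$\mathbb E\Big[\frac{\sqrt T\,|\mathcal R|}{\|d^*\|_2};\mathcal E\Big]\le\sqrt T\,\Big(\mathbb E\Big[\frac{\tau^2}{\|d^*\|_2^2};\mathcal E\Big]\Big)^{1/2}\le C\sqrt T\,\lambda\ell\,(H^4\ell^3h)^{1/2}.$$
By (3), the right side is at most $C\varepsilon_T$. ∎

### C.3 Proofs of Lemmas

#### Proof of Lemma C.1

The identity is Lagrange interpolation at zero. With $t_k=T/n_k$ we have $c_i=\prod_{k\ne i}t_k/(t_k-t_i)$ and $0\le t_k-k^2\le2k^4/T\le1/\ell$. Therefore
$$|c_i|\le\Big(\frac{1+1/\ell}{1-1/(3\ell)}\Big)^{\ell}\prod_{k\ne i}\frac{k^2}{|k^2-i^2|}\le\frac{3e}2\cdot\frac{2(\ell!)^2}{(\ell-i)!(\ell+i)!}\le9.\qquad∎$$

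#### Proof of Lemma C.2

Let $\alpha=\lambda/\rho$, let $\varphi$ be the standard normal density, and let $N,N'$ be independent standard normals. The function $\chi(z)=1/\Gamma(1-\alpha z)$ is entire. Since $1/\Gamma$ has order one, $|\chi(z)-1|\le C\alpha|z|e^{\alpha^2|z|^2}$.

Define the real function $f(y)=\varphi(y)\,\mathbb E\chi(y+iN)$. Then
$$|f(y)/\varphi(y)-1|\le C\alpha(1+|y|)e^{\alpha^2y^2}.$$
So $f>0$ on $|y|\le c/\alpha$, and its negative part has mass at most $Ce^{-c/\alpha^2}$. The law of $N'+iN$ is rotation invariant, so the mean value property gives
$$\int e^{ty}f(y)\,dy=e^{t^2/2}\,\mathbb E\chi(t+N'+iN)=\frac{e^{t^2/2}}{\Gamma(1-\alpha t)}.$$
As $\mathbb Ee^{t\alpha G_j}=\Gamma(1-\alpha t)$ for $t<1/\alpha$, the convolution of $f$ with the law of $\alpha G_j$ is $\varphi$.

Let the $X_j/\rho$ be i.i.d. with density proportional to the positive part of $f$. The laws of $X+\lambda G$ and $\rho g$ are then within $CDe^{-c/\alpha^2}$ in total variation. This is negligible because $\alpha\ell$ is small. Take a maximal coupling. ∎

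#### Proof of Lemma C.3

*Step 1: Reduction to a soft MDP.* Let $G'\in\mathbb R^S$ be a standard Gumbel vector independent of the data. Let $q$ solve
$$q=r+X+\gamma P(\mathcal L_\lambda q+\lambda G'),$$
and let $\hat q$ solve the same equation with the empirical base model $(\hat r,\hat P)$. Apply Corollary 5.1 to $(r+X,P)$ and, conditionally on the base data, to $(\hat r+X,\hat P)$. It shows that $Q^*-\lambda G$ has the law of $q$, and $\hat Q-\lambda G$ has the law of $\hat q$. The linear term in $\mathcal R_n$ is centered, so
$$\mathbb E[\mathcal R_n\mid X]=\mathbb E\,\mu^\top(\hat q-q).$$

We have $\|\hat q-q\|_\infty\le CH(\ell+\|G'\|_\infty)$ and $\mathbb P(\|G'\|_\infty>\ell)\le2De^{-\ell}$, so that event contributes negligibly. It suffices to prove the claim for each fixed $G'$ with $\|G'\|_\infty\le\ell$ and then average the polynomials. For such $G'$, the vector $W=\mathcal L_\lambda q+\lambda G'$ satisfies $\|W\|_\infty\le5B$.

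*Step 2: Analytic dependence on the model.* Put $\beta(\delta)=\mathcal L_\lambda(q+\delta)-\mathcal L_\lambda q$. Each coordinate has the form $\lambda\log\sum_ap_ae^{\delta_a/\lambda}$ for a probability vector $p$. The exponential maps every disc $|z|\le b<1$ injectively onto a convex set, by the classical criterion $\mathrm{Re}(1+zf''/f')>0$. Hence $\beta$ is holomorphic on the complex polydisc $\|\delta\|_\infty<\lambda$, and there $\|\beta(\delta)\|_\infty\le\|\delta\|_\infty$.

For $E=(v,M)\in\mathbb C^D\times\mathbb C^{D\times S}$, let $\|E\|=\max\{\|v\|_\infty,\max_j\|M_j\|_1\}$ and
$$\Psi(E,\delta)=v+\gamma MW+\gamma(P+M)\beta(\delta).$$
The sampling error is $\bar E=(\hat r-r,\hat P-P)=\frac1n\sum_tE_t$, where the $E_t$ are i.i.d., centered, and of norm at most 2. On $\mathbb R^D$, the map $\Psi(\bar E,\cdot)$ is a $\gamma$-contraction with fixed point $\hat q-q$.

If $\|E\|<a:=\lambda/(14HB)$ and $\|\delta\|_\infty<\lambda$, then
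$$\|\Psi(E,\delta)\|_\infty\le7Ba+\gamma\lambda=\lambda\big(1-\tfrac1{2H}\big).$$
The iterates of $\Psi(E,\cdot)$ from zero are therefore uniformly bounded holomorphic functions on $\|E\|<a$. They converge for $E$ near zero, because $\Psi(0,0)=0$ and $\|\nabla_\delta\Psi(0,0)\|_\infty\le\gamma$. By Vitali's theorem they converge on the whole ball to a holomorphic fixed point $\delta(E)$, which is real for real $E$.

Write $\delta(E)=\sum_{k\ge1}\delta_k(E,\dots,E)$ with symmetric multilinear $\delta_k$. Cauchy's estimate and polarization bound the norm of $\delta_k$ by $\lambda a^{-k}k^k/k!\le\lambda(e/a)^k$.

*Step 3: The random Taylor coefficients.* The error $\bar E$ need not lie in this ball, so we study the coefficients $Y_k=\delta_k(\bar E,\dots,\bar E)$ directly. Expand $Y_k$ as $n^{-k}$ times a sum over $k$-tuples of rounds. A tuple in which some round appears exactly once has mean zero. Grouping the other tuples by their pattern of equalities shows that $\mathbb EY_k$ is a polynomial in $1/n$ of degree less than $k$, with no constant term.

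Apply the same expansion to $Y_k(j)^{2\ell}$. Among tuples of length $m=2k\ell$, at most $n^{m/2}m^m$ have no round appearing exactly once. Hence, for $k\le\ell$, the choice of $\lambda$ gives
$$\|Y_k(j)\|_{L^{2\ell}}\le\lambda\Big(\frac{4ek\ell}{a\sqrt n}\Big)^k\le\lambda8^{-k}.\tag{4}$$
By Markov's inequality, the event $\mathcal A=\{\|Y_k\|_\infty\le\lambda4^{-k}\text{ for all }k\le\ell\}$ has probability at least $1-2D4^{-\ell}$.

*Step 4: The Taylor polynomial nearly solves the equation.* Let $\tilde\delta(z)=\sum_{k\le\ell}z^kY_k$. On $\mathcal A$ we have $\|\tilde\delta(z)\|_\infty<\lambda$ for $|z|\le2$. So the residual $\Psi(z\bar E,\tilde\delta(z))-\tilde\delta(z)$ is holomorphic and bounded by $CB$ on that disc. It is $O(z^{\ell+1})$ at zero, because $\tilde\delta(z)=\delta(z\bar E)+O(z^{\ell+1})$.

By the Schwarz lemma, the residual at $z=1$ is at most $CB2^{-\ell}$. The contraction property then gives
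$$\|\hat q-q-\tilde\delta(1)\|_\infty\le CHB2^{-\ell}\qquad\text{on }\mathcal A.$$
On $\mathcal A^c$, use $\|\hat q-q\|_\infty\le CB$, together with (4) and Cauchy–Schwarz. It follows that $\mathbb E\mu^\top(\hat q-q)-\sum_{k\le\ell}\mathbb E\mu^\top Y_k$ is negligible. ∎

#### Proof of Lemma C.4

Let $\hat\pi$ be optimal for the empirical MDP and let $\hat d=\hat d^{\hat\pi}$. First fix $G$ with $\|G\|_\infty\le\ell$, so that $|Z_t(j)|\le9B$. By contraction and Hoeffding's inequality,
$$\|\hat Q-Q^*\|_\infty\le H\|\bar Z\|_\infty\le\lambda\quad\text{with probability at least }1-2De^{-\ell}.\tag{5}$$
The optimal Q-functions at $x$ and $x_0$ differ by at most $2B\lambda$. So $\pi^*$ belongs to $\Pi(x_0)$, and on the event (5) so does $\hat\pi$. Occupancies have $\ell_1$ norm $H$, so the exceptional event contributes negligibly. Thus
$$\mathbb E[\|\hat d-d^*\|_2^2\mid x]+\tfrac1n\mathbb E[\|\hat d\|_2^2\mid x]\le CI_n(x_0).\tag{6}$$

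*Variance from the data.* Resample the observation at pair $j$ in round $t$, and mark the resulting quantities with primes. Since $\hat V(s)-\hat V'(s)\le(\hat Q-\hat Q')(s,\hat\pi(s))$,
$$\hat Q-\hat Q'\le\hat r-\hat r'+\gamma(\hat P-\hat P')\hat V'+\gamma\hat P^{\hat\pi}(\hat Q-\hat Q').$$
The vector $\hat r-\hat r'+\gamma(\hat P-\hat P')\hat V'$ is supported on $j$. Multiplying by the nonnegative row vector $\mu^\top(I-\gamma\hat P^{\hat\pi})^{-1}$ and subtracting the linear terms gives
$$n(\mathcal R_n-\mathcal R_n')\le\big(\hat d(j)-d^*(j)\big)\big(Z_t(j)-Z_t'(j)\big)+2\hat d(j)\|\hat V'-V^*\|_\infty.$$
By Efron–Stein, (5) and (6), and after absorbing negligible terms,
$$\mathrm{Var}(\mathcal R_n\mid x)\le C\big(B^2/n+\lambda^2\big)I_n(x_0)\le C\lambda^2I_n(x_0).$$

*Variance from $G$.* The function $b(x)=\mathbb E[\mathcal R_n\mid x]=\mathbb E[\mu^\top\hat Q\mid x]-\mu^\top Q^*$ is a difference of convex Lipschitz functions. Its gradient is $\mathbb E[\hat d\mid x]-d^*$ almost everywhere. By Poincaré's inequality and (6), $\mathrm{Var}(b(x)\mid X)\le C\lambda^2I_n(x_0)$.

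In both parts the event $\|G\|_\infty>\ell$ contributes negligibly, because $|\mathcal R_n|\le CH^2(\ell+\|G\|_\infty)$ and $\|\nabla b\|_2\le2H$. The law of total variance completes the proof. ∎

#### Proof of Lemma C.5

We first treat a fixed policy.

**Lemma C.6.** *For every fixed $\pi$, $\mathbb E\|\hat d^\pi-d^\pi\|_2^2\le C(B^2/n)\|d^\pi\|_2^2$.*

*Proof.* Treat measures as row vectors. Simulate the empirical chain $(j_t)$ from $\mu$ by choosing, at each step, a uniform round of the fold and following its recorded transition at the current pair. Let $m_t$ be the law of $j_t$, averaged over the data, so that $\bar m:=\mathbb E\hat d^\pi=\sum_t\gamma^tm_t$.

If the chosen observation has not been used before, the step follows $P^\pi$. Otherwise the chosen round equals the one chosen at some time $u<t$, and $j_{t+1}=j_{u+1}$. Hence, entrywise,
$$(1-t/n)\,m_tP^\pi\le m_{t+1}\le m_tP^\pi+\frac1n\sum_{u\le t}m_u.$$
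Let $p_t=\mu(P^\pi)^t$. The left inequality gives $m_t\ge(1-t^2/n)p_t$. The right one gives $\bar m\le\mu+\gamma\bar mP^\pi+(H/n)\bar m$, and therefore
$$\bar m\le\sum_t(1-H/n)^{-t-1}\gamma^tp_t.$$
Since $\gamma/(1-H/n)\le1-1/(2H)$, the terms with $t>B$ have total mass at most $CHe^{-\ell/2}$. Thus $\|\bar m-d^\pi\|_2\le C(B^2/n)\|d^\pi\|_2$.

By the resolvent identity, resampling one observation at $j$ changes $\hat d^\pi$ by at most $2H\hat d^\pi(j)/n$ in $\ell_1$, hence also in $\ell_2$. Efron–Stein in each coordinate gives
$$\mathbb E\|\hat d^\pi-\bar m\|_2^2\le\frac{4H^2}n\Big(\|\bar m\|_2^2+\mathbb E\|\hat d^\pi-\bar m\|_2^2\Big).$$
Rearranging proves the lemma. ∎

Now let $\Phi$ be the standard normal distribution function. We work in units of $\rho$, setting
$$u_{sa}=\frac{V^*(s)-r(s,a)-\gamma P_{sa}V^*}\rho,\qquad w=\frac\varphi\Phi,\qquad U_s=\prod_a\Phi(u_{sa}).$$
Let $\mathcal E_0=\{\|g\|_\infty\le\ell,\ \min_sU_s\ge e^{-\ell}\}$. By Theorem 5.1, $\mathbb P(\mathcal E_0^c)$ is negligible. In Steps 1–3 we condition on a value $V^*=V$ for which $\min_sU_s\ge e^{-\ell}$.

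*Step 1: Near ties.* For $u\ge0$ we have $\varphi(u)\le(1+u)\Phi(-u)$ and $\Phi(-u)\le\frac12e^{-u^2/2}$. These imply, for all real $u$,
$$w(u)\le2(1+u_+)\log\frac1{\Phi(u)},\qquad-(\log w)'(u)=u+w(u)\le1+u_+.$$
Splitting the actions at $u_{sa}=2\ell$, the first bound gives
$$\sum_aw(u_{sa})\le2(1+2\ell)\ell+2A\varphi(2\ell)\le7\ell^2.\tag{7}$$

Call an action *close* if it is optimal, or if its gap is at most $\kappa$ and $u_{sa}\le2\ell$. On $\mathcal E_0$, every action with gap at most $\kappa$ is close. By Appendix B, given $(\pi^*,V^*)$ the nonoptimal actions are close independently. The probability is zero if $u_{sa}>2\ell$, and otherwise it is
$$1-\frac{\Phi(u_{sa}-h)}{\Phi(u_{sa})}\le\int_{u_{sa}-h}^{u_{sa}}w\le2h\,w(u_{sa}).\tag{8}$$

*Step 2: Switching one action.* Define the measure
$$\mathbb M(\cdot)=\mathbb E\big[\|d^*\|_2^{-2}\mathbf 1\{\cdot\}\mid V^*=V\big].$$
Suppose $\pi$ and $\pi'$ differ only at $s$. The $(s,s)$ cofactors of $I-\gamma P_\pi$ and $I-\gamma P_{\pi'}$ agree, and the $(s,s)$ entries of their inverses lie in $[1,H]$. So their determinants differ by a factor of at most $H$.

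Coupling the two chains until they first make a decision at $s$ gives $\|d^\pi-d^{\pi'}\|_1\le2Hd^{\pi'}(s,\pi'(s))$. Hence $\|d^\pi\|_2\le3H\|d^{\pi'}\|_2$. By (2),
$$\mathbb M(\pi^*=\pi')\le9H^3\,\frac{w(u_{s,\pi'(s)})}{w(u_{s,\pi(s)})}\,\mathbb M(\pi^*=\pi).\tag{9}$$

*Step 3: Partial policies.* Let $\mathcal C$ prescribe one action at each of at most $2B$ states. Define three nested events:

- $\mathsf N_{\mathcal C}$: all prescribed actions are close.
- $\mathsf O_{\mathcal C}$: all prescribed actions are optimal.
- $\mathsf S_{\mathcal C}$: each prescribed action is the only close action at its state.

By (7), (8) and a union bound, $\mathbb M(\mathsf O_{\mathcal C}\setminus\mathsf S_{\mathcal C})\le28B\ell^2h\,\mathbb M(\mathsf O_{\mathcal C})$.

Given any $\pi'$, let $\pi$ be obtained by overwriting it with $\mathcal C$. Applying (9) and (8) at each state where they differ,
$$\mathbb M\big(\{\pi^*=\pi'\}\cap\mathsf N_{\mathcal C}\big)\le\mathbb M(\pi^*=\pi)\prod_{s:\,\pi'(s)\ne\pi(s)}18H^3h\,w(u_{s,\pi'(s)}).$$
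Sum first over all $\pi'$ that lead to the same $\pi$, using (7), and then over $\pi$. This gives $\mathbb M(\mathsf N_{\mathcal C})\le(1+126H^3\ell^2h)^{2B}\,\mathbb M(\mathsf O_{\mathcal C})$. Since $H^4\ell^3h$ is small,
$$\mathbb M(\mathsf N_{\mathcal C}\setminus\mathsf S_{\mathcal C})\le CH^4\ell^3h\,\mathbb M(\mathsf O_{\mathcal C}).\tag{10}$$

*Step 4: Pairs of paths.* Let $P'$ be any fixed transition matrix, with occupancies $d_{P'}^\pi$. A path $\omega=(j_0,\dots,j_k)$, where $j_i=(s_i,a_i)$, has weight
$$p(\omega)=\gamma^k\mu(j_0)\prod_{i=1}^kP'(s_i\mid j_{i-1})$$
and prescribes $a_i$ at $s_i$ for $1\le i\le k$. The entry $d_{P'}^\pi(j)$ is the total weight of the paths that end at $j$ and agree with $\pi$. Keeping only $k\le B$ loses mass at most $He^{-\ell}$. Define
$$\Xi=\sum_{\omega,\omega'}p(\omega)p(\omega')\,\mathbf 1\{\mathsf N_{\omega\cup\omega'}\setminus\mathsf S_{\omega\cup\omega'}\},$$
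where the sum runs over pairs of such truncated paths that have the same endpoint and whose prescriptions together form a partial policy.

Let $\underline d(j)$ be the total weight of the truncated paths $\omega$ that end at $j$ and satisfy $\mathsf S_\omega$. Work on $\mathcal E_0$ and let $\pi\in\Pi(x)$. All these paths agree with $\pi$. The other paths that agree with $\pi$ use only close actions and violate $\mathsf S_\omega$. Expanding the square, the truncated occupancy of $\pi$ is therefore within $\sqrt\Xi$ of $\underline d$ in $\ell_2$. This applies to $\pi^*$ as well, so
$$\max_{\pi\in\Pi(x)}\|d_{P'}^\pi-d_{P'}^{\pi^*}\|_2\le2\sqrt\Xi+2He^{-\ell}.$$

If the indicator in $\Xi$ is replaced by that of $\mathsf O_{\omega\cup\omega'}$, the sum is at most $\|d_{P'}^{\pi^*}\|_2^2$. Apply (10) term by term and integrate over $V$ to obtain
$$\mathbb E\Big[\max_{\pi\in\Pi(x)}\frac{\|d_{P'}^\pi-d_{P'}^{\pi^*}\|_2^2}{\|d^*\|_2^2};\ \mathcal E_0\Big]\le CH^4\ell^3h\ \mathbb E\frac{\|d_{P'}^{\pi^*}\|_2^2}{\|d^*\|_2^2}+8DH^2e^{-2\ell}.$$

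Take $P'=P$. Then take $P'=\hat P$ and average over the base data, which are independent of $g$. By Lemma C.6, the expectation on the right is at most $C$, and $\mathbb E[\|\hat d^{\pi^*}-d^*\|_2^2/\|d^*\|_2^2]\le CB^2/n\le Ch$. Since also $1/n\le h$, all three terms of $I_n$ obey the stated bound. ∎

## D PROOF OF THEOREM 3.2

Write $\sqrt T(\tilde\theta_k-\theta)/\nu=\zeta_k+e_k$, where $\zeta_k$ is the standardized linear term of block $k$. Theorem 3.1 and $\nu\ge\sigma\|d^*\|_2$ give $\mathbb E\min\{1,|e_k|\}\le C\varepsilon_T/\sigma$. Hence $\sum_k|e_k|\to0$ in probability.

Condition on a shift with $\|g\|_\infty\le\ell$, an event whose probability tends to one. The $\zeta_k$ are then i.i.d. with mean zero and variance one. Each is a sum of independent centered terms bounded by $9B/(\sigma\sqrt T)$, which tends to zero. So, uniformly over such shifts, the $\zeta_k$ are asymptotically standard normal and have bounded fourth moments.

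Part 1 follows from the continuous mapping theorem. Part 2 follows from Donsker's theorem for triangular arrays and from Chebyshev's inequality for the sample variance. ∎

## E PROOF OF THEOREM 4.1

With $m=r+x$, we have $Q^*(s,a)=m(s,a)+\max_bm(s,b)$. Recall that $\max(u,v)=\frac12(u+v)+\frac12|u-v|$. When $\rho=1$, the difference $y=x(s,1)-x(s,2)$ is $N(0,2)$, and its density exceeds $1/5$ on $[-1,1]$.

**Part 1.** The even function $\xi\mapsto\mathbb E|y+\xi|$ has second derivative at least $2/5$ on $[-1,1]$. So, for $\xi\in[-1,1]$ independent of $y$,
$$\tfrac12\mathbb E(|y+\xi|-|y|)\ge\mathbb E\xi^2/10.$$
For the plug-in estimate, the left side is the bias and $\mathbb E\xi^2=1/(2T)$.

For Q-learning with steps $\eta_t=t^{-\alpha}$, we have $Q_t(s,1)-Q_t(s,2)=y+\xi_t$. Here $\xi_t$ is a convex combination of $t$ independent centered variables of variance $1/2$, so $\mathbb E\xi_t^2\ge1/(2T)$. Thus $b_t=\mathbb E\mu^\top(Q_t-Q^*)$ satisfies $b_1=0$ and
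$$b_t\ge\Big(1-\frac{\eta_t}2\Big)b_{t-1}+\frac{\eta_t}2\cdot\frac1{20T}\qquad(2\le t\le T).$$
Since $\eta_2\ge1/2$, we get $b_t\ge1/(80T)$ for $t\ge2$. Averaging over $t$ proves the claim.

**Part 2.** Put $a=1/(8\sqrt T)$. Let $r(s,2)=1/2$ and $r(s,1)=1/2\pm a$ with independent fair signs, and reveal $g$ to the learner. The two laws of the data at $s$ have Kullback–Leibler divergence at most $18Ta^2<1/2$. By Pinsker's inequality, every guess of the sign errs with probability at least $1/4$.

The event $|y|\le a/2$ has probability at least $a/5$. On it, the sign determines the optimal action, and a mistake costs at least $a/2$. The prior mean of $\theta-\mu^\top Q^{\hat\pi}$ is therefore at least $a^2/40$.

**Part 3.** We use Lemma 1 of Cai and Low (2011), combined with Bernstein's rate for the polynomial approximation of $|t|$. For every even $k$, there are symmetric probability measures $\Lambda_0,\Lambda_1$ on $[-1,1]$ with equal moments up to order $k$ and
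$$\int|t|\,d\Lambda_1-\int|t|\,d\Lambda_0\ge c/k.$$
Choose an even $k\in[\log_2S,\log_2S+2]$. With $a$ as above, let $r(s,2)=1/2$ and $r(s,1)=1/2+at_s$, where the $t_s$ are i.i.d. from $\Lambda_0$ or from $\Lambda_1$.

Relative to fair signs $\epsilon_1,\dots,\epsilon_T$, the base rewards at $(s,1)$ have likelihood $\prod_i(1+2at_s\epsilon_i)$. By orthogonality, the two mixture likelihoods have squared $L^2$ distance at most
$$4\sum_{i>k}\binom Ti(2a)^{2i}\le16^{-k}.$$
The two laws of all the data, with $g$ included, are therefore within $S4^{-k}\le1/S$ in total variation.

Under $\Lambda_i$, the target $\theta$ is within $2a/\sqrt S+3\rho$ of $\theta_i=1+\frac a2\int|t|\,d\Lambda_i$ in $L^1$. Moreover $\Delta:=\theta_1-\theta_0\ge ca/k$. Under the stated conditions on $S$ and $\rho$, Markov's inequality gives $|\theta-\theta_i|<\Delta/4$ with probability at least $0.95$.

Suppose an estimator had error below $\Delta/4$ with probability at least $2/3$ on every base MDP. It would then identify $i$ with probability above $0.6$ under both priors, which contradicts the total variation bound. ∎
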